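# The Price of Bandwidth in the Cholesky Factor of a Spatial Precision Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Cholesky-based estimators of spatial covariance call for an ordering of the sites that keeps the precision matrix banded and its triangular factor sparse. We determine how far the two aims can be met together. On the four-neighbor $m\times m$ grid, with $m\to\infty$ and $m\le b=o(m^2/\log m)$, the least number of structural non-zeros over all orderings of bandwidth at most $b$ is $(1+o(1))\,m^4/(2b)$. A corresponding formula holds for rectangles. At the minimum bandwidth the optimum is therefore asymptotic to $m^3/2$, whereas the usual diagonal ordering gives $2m^3/3$. The same constant governs the entropy risk of the oracle estimator when the number of replicates grows faster than $m$. For quasi-uniform sites in a cube of fixed dimension $d\ge2$, we find the trade-off up to constant factors, for both factor size and operation count, at all bandwidths above a constant multiple of the minimum.

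**Key words:** bandwidth; Cholesky decomposition; fill-in; Gaussian Markov random fields; nested dissection; ordering

## 1 Introduction

The precision matrix of a Gaussian Markov random field (GMRF) can be estimated through a sequence of regressions, whose coefficients form a modified Cholesky factor. For spatial data the order of these regressions has to be chosen. Zhu and Liu (2007) place two demands on it. The factor should be sparse, so that an $L_1$ penalty is effective. It should also be banded, so that neighboring sites stay close in the list. They set aside the minimum degree ordering because it meets only the first demand. On the $m\times m$ grid they compare two orderings of the minimum bandwidth $m$. The row-by-row *default* ordering gives about $m^3$ non-zeros, and the diagonal *natural* ordering about $2m^3/3$.

Their comparison suggests a question: how sparse can the factor be at a prescribed bandwidth? In particular, is the natural ordering the best one of minimum bandwidth?

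Each demand is well understood alone. The minimum bandwidth of the grid was found by FitzGerald (1974) and Chvátalová (1975). Nested dissection (George, 1973) gives $O(m^2\log m)$ non-zeros at a bandwidth of order $m^2$, and this number has the optimal order (Hoffman et al., 1973; Lipton et al., 1979). The natural ordering minimizes the profile of the grid, which is the storage used by envelope methods (Lin and Yuan, 1994), so one might expect it to be optimal here as well.

Less is known about competing criteria. Dereniowski and Stański (2019) study pathwidth against profile and treewidth against fill-in. Luce and Ng (2014) show that fill-in and operation count can have different minimizers. We know of no earlier determination of the least fill-in of a grid or mesh under a bandwidth constraint.

We answer the question asymptotically. On a square grid with $N=m^2$ sites, and for $m\le b=o(m^2/\log m)$, the optimal orderings satisfy

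$$\text{bandwidth}\times\text{number of non-zeros}\ \sim\ N^2/2 .$$

Thus a quarter of the entries of the natural ordering can be removed without widening the band at all. The lower bound comes from counting L-shaped paths. The construction eliminates small pockets of sites ahead of a moving front. That idea descends from the alternate diagonal ordering of Price and Coats (1974) and the one-way dissection of George (1980). Our task is to schedule the pockets so as to obey the bandwidth exactly and reach the best constant.

Section 2 fixes the notation and relates sparsity to risk. Section 3 gives the lower bound and the ordering algorithm. Section 4 states the resulting asymptotic laws, for grids and for irregular sites, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 Methodology

Let $G=(X,E)$ be a connected graph on $N$ sites. For $Y\subset X$, let $\partial Y$ be the set of sites outside $Y$ that have a neighbor in $Y$. An ordering is a bijection $\alpha:X\to\{1,\dots,N\}$, and $\alpha(v)$ is the *label* of $v$. Its bandwidth is $\beta(\alpha)=\max_{uv\in E}|\alpha(u)-\alpha(v)|$. Write $X_t=\{v:\alpha(v)\le t\}$. If $\beta(\alpha)\le b$, then

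$$\partial X_t\subset\{v: t<\alpha(v)\le t+b\}. \tag{1}$$

Let $Z\sim N(0,\Sigma)$, where the off-diagonal entries of $\Sigma^{-1}$ vanish outside $E$. Regressing each site on the sites with larger labels gives

$$\Sigma^{-1}=(I-B)'D^{-1}(I-B),$$

where $B$ holds the coefficients and $D$ the residual variances. Thus $\alpha$ is the elimination order. Zhu and Liu (2007) regress on earlier sites, which reverses the list and leaves the bandwidth unchanged.

Let $C_v$ be the connected component of $v$ in $X_{\alpha(v)}$. By the path lemma of Rose et al. (1976), the structural non-zeros in row $v$ of $B$ are exactly the sites of $\partial C_v$. These are the entries that are non-zero unless there is numerical cancellation. Put

$$c_v=|\partial C_v|,\qquad F(\alpha)=\sum_v c_v,\qquad W_p(\alpha)=\sum_v c_v^{\,p}.$$

Then $F=W_1$ is the size of the factor, and $W_2$ is of the order of the operation count. We write $F^*(b)$ and $W_p^*(b)$ for the minima over all orderings with $\beta(\alpha)\le b$.

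The count $F$ has a statistical meaning. Given $T>c_{\max}=\max_v c_v$ independent copies of $Z$, the *oracle estimator* $\hat\Sigma_\alpha$ fits each $Z_v$ on $Z_{\partial C_v}$ by least squares. It estimates each residual variance by the residual sum of squares divided by $T$. Its entropy risk is

$$\mathrm{Risk}(\alpha)=\mathbb E\big[\mathrm{tr}(\Sigma^{-1}\hat\Sigma_\alpha)-\log\det(\Sigma^{-1}\hat\Sigma_\alpha)-N\big].$$

The next lemma is a standard calculation for decomposable models.

**Lemma 1** *If $T>c_{\max}$, then*

$$\frac{F(\alpha)+N}{T}\le \mathrm{Risk}(\alpha)\le\frac{F(\alpha)+2N}{T-c_{\max}} .$$

## 3 Ordering

In this section $G=G_{m,n}$ is the four-neighbor grid with $2\le m\le n$. Site $(i,j)$ lies in row $i\in\{1,\dots,m\}$ and column $j\in\{1,\dots,n\}$. The minimum bandwidth is $m$. Put

$$N=mn,\qquad \Phi=m^3n-\tfrac12m^4 .$$

### 3.1 The Lower Bound

Fix an ordering with $\beta(\alpha)\le b$. Let $\tau$ be the first $t$ at which some component of $X_t$ touches two opposite sides of the grid. Before $\tau$ there may be many components, with overlapping boundaries, and we count the non-zeros directly.

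**Lemma 2** $\ \sum_{\alpha(v)<\tau}c_v\ \ge\ \tau(\tau-1)/b-2\tau .$

After $\tau$ it suffices to follow one component. For $\tau\le t\le N$, let $Y_t$ be the component of $X_t$ containing the site labeled $\tau$. Define $g(t)=\min\{m,\sqrt{2(N-t)}\}$ for $t\le N$, and $g(t)=0$ for $t>N$.

**Lemma 3** *For $\tau\le t\le N$, we have $|\partial Y_t|\ge g(t)-\frac12$.*

The two lemmas combine into a bound that is free of $\tau$.

**Proposition 1** *If $b\ge m$ and $\beta(\alpha)\le b$, then $F(\alpha)\ge \Phi/b-5N$.*

### 3.2 The Construction

Let $m\le b\le m^2$. Set

$$q=\lceil 2m/\sqrt b\,\rceil,\qquad \ell=q\lceil \sqrt b/q\rceil .$$

Since $2\le q\le3\sqrt b$, we have

$$\sqrt b\le \ell\le4\sqrt b\le 4m,\qquad m/q\le\ell. \tag{2}$$

Give each site the *height* $h(i,j)=j+(1-1/q)i$. The level sets of $h$ are slightly tilted diagonals. The length of the one at height $z$ is approximately

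$$r(z)=\max\{0,\min(z,\,m,\,m+n-z)\}.$$

**The Ordering Algorithm:**

1. Put $z_0=0$. For $s\ge0$ define
$$\rho_s=r(z_s)+6\ell,\qquad k_s=\max\{1,\ q^{-1}\lfloor qb/\rho_s\rfloor\},\qquad z_{s+1}=z_s+k_s .$$
   *Round* $s$ is the set $R_s=\{v: z_s<h(v)\le z_{s+1}\}$. A site of $R_s$ is *leading* if its height is at most $z_s+1$. Each round has at most one leading site per row.

2. For $a\ge0$, *strip* $a$ consists of the rows $a\ell+1,\dots,(a+1)\ell$. Rows whose index is divisible by $\ell$ are *walls*. *Tile* $(s,a)$ is the part of $R_s$ in strip $a$. Its *frame* consists of its leading sites and its wall sites. The remaining sites form its *core*.

3. List the rounds by increasing $s$. Within a round, list the tiles by decreasing $a$.

4. Within a tile, list the core first, by increasing $\lambda(i,j)$, the largest power of two that divides $i$ or $j$. Then list the frame by decreasing row index. Break ties arbitrarily.

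The reasoning behind the algorithm is as follows. By (1), a front of $r$ sites must be renewed at least once every $b$ steps, and a renewal costs about $r^2$ non-zeros. The natural ordering renews its front every $r$ steps, which is too often when $r<b$. Our ordering spends the spare steps on cores. These are cheap, because they are not yet connected to the front and are taken in nested dissection order. The tilt lets the front advance by a fractional number of diagonals per round, which matters when $b/r$ is bounded.

**Proposition 2** *For $m\le b\le m^2$, the algorithm gives an ordering with $\beta(\alpha)\le b$, $c_{\max}=O(m)$ and*

$$F(\alpha)\le \Phi/b+O\big(Nm/\sqrt b+N\log m\big).$$

*The implied constants are absolute.*

## 4 Asymptotic Properties

### 4.1 Regular Grids

**Theorem 1** *There is an absolute constant $\kappa$ such that, on $G_{m,n}$ with $2\le m\le n$ and for every integer $b\ge m$,*

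$$\frac{\Phi}{b}-5N\ \le\ F^*(b)\ \le\ \frac{\Phi}{b}+\kappa N\Big(\frac m{\sqrt b}+\log m\Big).$$

*Consequently, if $m\to\infty$ and $m\le b=o(m^2/\log m)$, then uniformly in $n\ge m$,*

$$F^*(b)=(1+o(1))\,\frac{2m^3n-m^4}{2b}.$$

Table 1 specializes the theorem to the square grid at minimum bandwidth. Its first two entries agree with Propositions 1 and 2 of Zhu and Liu (2007).

| Ordering | Bandwidth | Non-zeros |
|---|---|---|
| Default | $m$ | $m^3+O(m^2)$ |
| Natural | $m$ | $\frac23m^3+O(m^2)$ |
| Optimal | $m$ | $\frac12m^3+O(m^{5/2})$ |

Table 1: Size of the factor for orderings of minimum bandwidth on $G_{m,m}$.

**Corollary 1** *Let $Z$ be a GMRF on $G_{m,n}$. Suppose that $m\to\infty$, $m\le b=o(m^2/\log m)$ and $T/m\to\infty$. Then the least value of $\mathrm{Risk}(\alpha)$, over orderings with $\beta(\alpha)\le b$ and $c_{\max}<T$, is $(1+o(1))\,\Phi/(bT)$.*

On a square grid with $b=m$, the best oracle risk is thus asymptotically three quarters of that under the natural ordering, and half of that under the default ordering.

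### 4.2 Irregular Sites

Fix $d\ge2$ and $0<\delta\le1$. We call $N$ sites in $[0,L]^d$ *quasi-uniform* if they are at least $\delta$ apart and every point of the cube is within distance 1 of a site. Form their Voronoi cells in the cube. Let $G$ be any graph that joins all pairs whose cells share a $(d-1)$-dimensional face, and joins only pairs whose cells meet. This covers the neighborhood graph of Zhu and Liu (2007) and, after scaling, the $d$-dimensional grid. The minimum bandwidth is of order $N^{1-1/d}$, as the proof below shows.

**Theorem 2** *There is a constant $\kappa_0=\kappa_0(d,\delta)$ with the following property. For quasi-uniform sites, $\kappa_0N^{1-1/d}\le b\le N$ and $p\ge1$,*

$$W_p^*(b)\ \asymp\ N\Big(\frac Nb\Big)^{p(d-1)}+\Lambda,\qquad 
\Lambda=\begin{cases}N\log N,&(d,p)=(2,1),\\ N^{(p+1)(1-1/d)},&\text{otherwise.}\end{cases}$$

*The implied constants depend only on $d$, $\delta$ and $p$. For each $b$, a single ordering attains this order for all $p$.*

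The term $\Lambda$ is the classical cost of nested dissection, and the other term is the price of the constraint. Table 2 lists the main cases. In three dimensions, the size of the factor falls with the square of the permitted bandwidth until it reaches $\Lambda$. In both two and three dimensions, the optimal order of operations is available at bandwidth of order $N^{3/4}$, and at no smaller order.

| $d$ | Cost | Order of the optimum | Least order of $b$ giving $O(\Lambda)$ |
|---|---|---|---|
| 2 | non-zeros | $N^2/b+N\log N$ | $N/\log N$ |
| 2 | operations | $N^3/b^2+N^{3/2}$ | $N^{3/4}$ |
| 3 | non-zeros | $N^3/b^2+N^{4/3}$ | $N^{5/6}$ |
| 3 | operations | $N^5/b^4+N^{2}$ | $N^{3/4}$ |

Table 2: Consequences of Theorem 2.

## 5 Discussion

We have found the sparsest factor compatible with a given bandwidth, with the exact leading constant on planar grids and up to constants for quasi-uniform sites. Three limits should be kept in mind.

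First, the gain over the natural ordering is asymptotic. We have not optimized the lower-order terms, and we make no claim for grids as small as $5\times5$.

Second, Corollary 1 concerns the estimator that fits every structural non-zero. A penalized estimator can also discard entries that are merely small. Orderings may rank differently once the factor is approximated, as Guinness (2018) found for Vecchia's likelihood.

Third, we have not determined whether the error term $Nm/\sqrt b$ in Theorem 1 is necessary on square grids. We also do not know the sharp constants for the operation count, for larger neighborhoods or for $d\ge3$.

## Appendix

**Proof of Lemma 1:** Join each $v$ to all sites of $\partial C_v$. The resulting graph contains $G$ and has $\alpha$ as a perfect elimination ordering. Hence $\hat\Sigma_\alpha$ is the maximum likelihood estimator in the Gaussian graphical model of this graph. It therefore agrees with the sample covariance matrix on the diagonal and on all edges (Lauritzen, 1996, Chapter 5). This gives $\mathbb E\,\mathrm{tr}(\Sigma^{-1}\hat\Sigma_\alpha)=N$.

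The determinant of $\Sigma^{-1}\hat\Sigma_\alpha$ is the product of the ratios of estimated to true residual variances. The ratio at $v$ is distributed as $\chi^2_{T-c_v}/T$. The digamma inequalities give $\log\nu-2/\nu\le\mathbb E\log\chi^2_\nu\le\log\nu-1/\nu$. Thus site $v$ contributes

$$\log\frac T{T-c_v}+\frac{\theta_v}{T-c_v},\qquad 1\le\theta_v\le2,$$

to the risk. This lies between $(c_v+1)/T$ and $(c_v+2)/(T-c_v)$. ∎

**Proof of Lemma 2:** Let $C$ be a component of $X_{\tau-1}$. It does not touch two opposite sides. After a reflection, chosen separately for each component, we may assume that it misses row $m$ and column $n$.

From $x=(i,j)\in C$ draw the two rays $\{(i,j'):j'>j\}$ and $\{(i',j):i'>i\}$. Each ray leaves $C$, and its first site outside $C$ has label at least $\tau$.

Call a site on a ray a *record* if its label exceeds those of $x$ and of all sites in between. The site just before a record has a label no larger than that of the previous record, where $x$ counts as the initial record. Successive record labels therefore differ by at most $b$. So each ray contains at least $(\tau-\alpha(x))/b-1$ records with label below $\tau$, not counting $x$. All of them lie in $C$.

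Let $u$ be such a record. Let $w$ be the first site on the other ray with $\alpha(w)>\alpha(u)$, which exists because that ray reaches a label of at least $\tau$. On the L-shaped path from $u$ through $x$ to $w$, every site except $w$ has label at most $\alpha(u)$. Hence $w\in\partial C_u$.

The pair $(u,w)$ determines $x$ as the coordinatewise minimum of $u$ and $w$. All these pairs are therefore distinct, and

$$\sum_{u\in C}c_u\ge2\sum_{x\in C}\Big(\frac{\tau-\alpha(x)}b-1\Big).$$

Summing over the components gives at least $\tau(\tau-1)/b-2(\tau-1)$. ∎

**Proof of Lemma 3:** The set $Y=Y_t$ meets every row or every column. Suppose that $|\partial Y|<m$, since otherwise there is nothing to prove.

A row or column that meets $Y$ without being contained in it contains a site of $\partial Y$. So if $Y$ meets every row, it contains a full row, and hence meets every column. The same holds with rows and columns exchanged. It follows that $Y$ contains both a full row $i_0$ and a full column $j_0$.

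Take $x\notin Y$. Walk along its row toward column $j_0$, and let $u$ be the last site before the walk first enters $Y$. Define $w$ in the same way by walking along the column of $x$ toward row $i_0$. Then $u,w\in\partial Y$, possibly with $u=w$.

Both sites lie in the same open quadrant about $(i_0,j_0)$ as $x$. The unordered pair determines $x$: take the row of the pair that is farther from $i_0$ and the column that is farther from $j_0$. Therefore

$$N-t\le N-|Y|\le\tfrac12|\partial Y|(|\partial Y|+1),$$

and $|\partial Y|\ge\sqrt{2(N-t)}-\frac12$. ∎

**Proof of Proposition 1:** Let $\tau\le t\le N$. Every $v\in\partial Y_t$ has $t<\alpha(v)\le t+b$ by (1), and satisfies $C_v=Y_{\alpha(v)}$. Since $g$ is non-increasing, Lemma 3 shows that there are at least $g(t+b)-\frac12$ such sites, and that each has $c_v\ge g(t+b)-\frac12$. Thus

$$\sum_{t<\alpha(v)\le t+b}c_v\ge g(t+b)^2-g(t+b).$$

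This also holds when $g(t+b)<\frac12$, because the right side is then at most zero.

Sum over $t=\tau,\tau+b,\tau+2b,\dots$. Monotonicity and $g\le m\le b$ give

$$\sum_{k\ge1}g(\tau+kb)^2\ge\frac1b\int_\tau^Ng(t)^2\,dt-m^2,\qquad \sum_{k\ge1}g(\tau+kb)\le \frac{mN}b\le N .$$

Adding Lemma 2, and using $\tau\le N$ and $m^2\le N$, we obtain

$$F(\alpha)\ge\frac1b\Big(\int_0^\tau2t\,dt+\int_\tau^Ng(t)^2dt\Big)-5N\ge\frac1b\int_0^N\min\{2t,\,m^2,\,2(N-t)\}\,dt-5N .$$

The last integral equals $m^2N-m^4/2=\Phi$. ∎

**Proof of Proposition 2:** We begin with three facts.

(a) By (2), $b\le\ell^2$, so $1\le k_s\le\ell$. Along an edge the height changes by at most 1. An edge therefore stays within a round or joins consecutive rounds.

(b) A tile of round $s$ has at most $k_s\ell$ sites. Indeed, on $q$ consecutive rows of $\mathbb Z^2$ the function $h$ takes every multiple of $1/q$ exactly once. The interval $(z_s,z_{s+1}]$ contains $qk_s$ such multiples, and $q$ divides $\ell$.

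(c) For $z=z_s$ and for $z=z_{s+1}$, the set $R_s\cup R_{s+1}$ lies in at most $r(z)+3\ell$ consecutive rows. Indeed, its sites have $|h-z|\le2\ell$ by (a), and $h\le i+j\le h+\ell$ by (2). Their row indices thus satisfy $z-2\ell-n\le i\le z+3\ell-1$, as well as $1\le i\le m$.

*Bandwidth.* Let $uv$ be an edge with $\alpha(u)<\alpha(v)$, where $u$ lies in row $i$ and in tile $(s,a)$. Either $v\in R_s$ or $v\in R_{s+1}$. In the latter case $h(v)>h(u)$, so $v$ lies in row $i$ or $i+1$. We count the sites with labels in $(\alpha(u),\alpha(v)]$. Put $k=\max(k_s,k_{s+1})$.

If $k=1$, both rounds consist of leading sites, listed by decreasing row index. The sites to be counted lie in $R_s$ in rows of index less than $i$, or in $R_{s+1}$ in rows of index at least $i$. There is at most one per row, hence at most $m\le b$ in all.

If $k>1$, choose $s'\in\{s,s+1\}$ with $k=k_{s'}$. Then $k\le b/\rho_{s'}$. The sites to be counted lie in tiles $(s,a')$ with $a'\le a$, or in tiles $(s+1,a')$ with $a'\ge a$. By (c), the two rounds meet at most $r(z_{s'})/\ell+5$ strips, and only strip $a$ can be used twice. By (b), the count is at most

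$$k\ell\,\{r(z_{s'})/\ell+6\}=k\rho_{s'}\le b .$$

*Core sites.* Let $v$ lie in the core of tile $(s,a)$. Core sites have height greater than $z_s+1$ and avoid the wall $(a+1)\ell$. So a site outside this core and adjacent to it is of one of three kinds:

- a frame site of the same tile;
- a site of $R_s$ in the wall $a\ell$;
- a leading site of $R_{s+1}$.

All of these are listed after the core. Hence $C_v$ lies in the core, which spans $O(\ell)$ rows and columns.

Write $\lambda=\lambda(v)$. By step 4, $C_v$ avoids all rows and columns whose index is divisible by $2\lambda$. Thus $C_v\cup\partial C_v$ lies in a square of side $O(\min(\lambda,\ell))$.

A core site in $\partial C_v$ comes after $v$, so it lies on a row or column whose index is divisible by $\lambda$. The square meets $O(1)$ such lines. Any other site of $\partial C_v$ lies on one of two walls, or is one of at most two leading sites of $R_s\cup R_{s+1}$ in its row. Hence $c_v=O(\min(\lambda,\ell))$.

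At most $2N/\lambda$ sites of the grid have $\lambda(v)=\lambda$. Summing over the powers of two, the cores contribute $O(N\log m)$.

*Frame sites.* Let $v$ lie in the frame of tile $(s,a)$, and put $t=\alpha(v)$. Then $\partial C_v\subset\partial X_t\subset R_s\cup R_{s+1}$. Consider a site $w\in\partial X_t$.

- If its row index exceeds $(a+1)\ell$, then $R_s$ is exhausted in that row, and $w$ is a leading site of $R_{s+1}$.
- If its row index is less than $a\ell$, then its neighbors in $X_t$ have height at most $z_s$, and $w$ is a leading site of $R_s$.
- Otherwise $w$ is a leading site of $R_s$ or $R_{s+1}$ in one of $\ell+1$ rows, or a site of $R_s$ on one of two walls. There are at most $2(\ell+1)+2\ell\le5\ell$ such sites.

The first two cases give at most one site per row. With (c) we get

$$c_v\le r(z_s)+8\ell=O(m).$$

Together with the bound for the cores, this proves $c_{\max}=O(m)$. There are at most $N/\ell$ wall sites, and they contribute $O(Nm/\sqrt b)$.

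It remains to sum over the leading sites, of which round $s$ has at most $r(z_s)+3\ell$. Step 1 gives

$$b/\rho_s\le k_s+1/q\le(1+1/q)k_s .$$

Only rounds with $z_s<m+n$ can be non-empty. Since $r$ is 1-Lipschitz and $k_s\le\ell$, the leading sites contribute at most

$$\sum_s\{r(z_s)+8\ell\}^2\le\frac{1+1/q}b\sum_sk_s\{r(z_s)+8\ell\}^3\le\frac{1+1/q}b\int_0^{m+n+\ell}\{r(z)+9\ell\}^3dz .$$

Now $\int r(z)^3\,dz=m^3(n-m)+m^4/2=\Phi$. By (2), the integral in the display is $\Phi+O(m^2n\ell)$. Both $m^2n\ell/b$ and $\Phi/(qb)$ are $O(Nm/\sqrt b)$, which completes the proof. ∎

**Proof of Theorem 1:** The lower bound is Proposition 1. For $b\le m^2$ the upper bound is Proposition 2. For $b>m^2$ use $F^*(b)\le F^*(m^2)=O(N\log m)$. Since $\Phi\ge m^2N/2$, the relative error is $O(\sqrt b/m+b\log m/m^2)$, which tends to zero in the stated range. ∎

**Proof of Corollary 1:** In the stated range $N=o(\Phi/b)$. The lower bound follows from Lemma 1 and Proposition 1. The upper bound follows from Lemma 1 and Proposition 2, since the ordering constructed there has $c_{\max}=O(m)=o(T)$. ∎

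**Proof of Theorem 2:** Taking $\kappa_0$ large, we may assume that $N$ is large. We have $N\asymp L^d$. Edges have length at most 2, and the maximum degree $\Delta$ is bounded. The Voronoi cells are convex, with diameter at most 2 and volume $\asymp1$, so their surface areas are bounded.

Inside the cube, the boundary of the union of the cells of $Y$ is covered, up to a null set, by faces of the cells of $\partial Y$. The relative isoperimetric inequality for a cube therefore gives

$$|\partial Y|\gtrsim\min(|Y|,N-|Y|)^{1-1/d}. \tag{3}$$

With (1), this shows that every ordering has bandwidth $\gtrsim N^{1-1/d}$. Put $\sigma=(p+1)(1-1/d)$, and note that $\sigma\ge1$.

*The lower bound $N(N/b)^{p(d-1)}$.* If $b>N/8$, it follows from $W_p\ge N-1$. Otherwise there are $\gtrsim N/b$ disjoint windows $(t,t+b]$ with $N/4\le t$ and $t+b\le N/2$. Fix one, and let $U_1,U_2,\dots$ be the components of $X_t$, with sizes $a_1,a_2,\dots$.

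A site borders at most $\Delta$ components, so (1) and (3) give $\sum_ia_i^{1-1/d}\lesssim b$. Let $A=(\epsilon N/b)^d$. The components with $a_i\le A$ have total size $\lesssim A^{1/d}b=\epsilon N$. For a small constant $\epsilon$, the larger components therefore hold at least $N/8$ sites.

Each $v\in\partial U_i$ has its label in the window and satisfies $U_i\subset C_v\subset X_{t+b}$. By (3), $c_v\gtrsim a_i^{1-1/d}$. Hence

$$\sum_{t<\alpha(v)\le t+b}c_v^{\,p}\ \ge\ \frac1\Delta\sum_i\sum_{v\in\partial U_i}c_v^{\,p}\ \gtrsim\ \sum_ia_i^{\sigma}\ \gtrsim\ A^{\sigma-1}N .$$

Sum over the windows and use $1+d(\sigma-1)=p(d-1)$.

*The lower bound $\Lambda$.* This part is classical in substance (Hoffman et al., 1973; Lipton et al., 1979), and we include it for completeness. The first $v$ with $|C_v|>N/(3\Delta)$ has $|C_v|\le1+N/3$, so $c_v\gtrsim N^{1-1/d}$ by (3). If $w,w'\in\partial C_v$ and $\alpha(w)<\alpha(w')$, then $w'\in\partial C_w$. Thus $W_p\ge\sum_{j<c_v}j^p\gtrsim N^\sigma$.

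For $(d,p)=(2,1)$, take an integer $A\le N/2$ and let $H=\{v:|C_v|>A\}$. Each component of $X\setminus H$ is contained in $C_v$ for its last site $v$, and so has at most $A$ sites. By (3), $|H|\gtrsim(N-|H|)/\sqrt A$, whence $|H|\gtrsim N/\sqrt A$.

At most $A$ sites have $N-|C_v|<A$, because $|C_v|\le\alpha(v)$. So for $A$ up to a small multiple of $N^{2/3}$, there are $\gtrsim N/\sqrt A$ sites with $c_v\gtrsim\sqrt A$. Summing over $A=1,4,16,\dots$ gives $W_1\gtrsim N\log N$.

*The upper bound.* Let $\ell$ be the least power of two that is at least $\kappa_1N/b$, where $\kappa_1\ge8$ is a large constant. For $\kappa_0$ large enough, $\ell\le L$. Let $P_\lambda$ be the set of points of $\mathbb R^d$ having some coordinate in $\lambda\mathbb Z$. For $y=0,1,\dots$, let *layer* $y$ consist of the sites whose distance from $P_\ell$ lies in $[2y,2y+2)$.

List the layers by decreasing $y$. For $v$ in layer 0, let $\lambda(v)$ be the largest power of two $\lambda\in[\ell,L]$ such that $v$ is at distance less than 2 from $P_\lambda$. List layer 0 by increasing $\lambda(v)$, and the other layers in any order. This ordering does not depend on $p$.

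Each layer is covered by $O(L/\ell)$ slabs of width 2, so it has $O(N/\ell)$ sites. An edge stays within a layer or joins consecutive layers. The bandwidth is therefore $O(N/\ell)$, which is at most $b$ for large $\kappa_1$.

If $v$ is in layer $y\ge1$, all sites of $C_v$ are at distance at least 2 from $P_\ell$. So $C_v$ lies in a single cube of side $\ell$. Its boundary lies in layers $y$ and $y-1$, within distance 2 of that cube. Hence $c_v=O(\ell^{d-1})$, and these sites contribute $O(N(N/b)^{p(d-1)})$.

If $v$ is in layer 0 and $\lambda(v)=\lambda$, then either $2\lambda>L$ or all sites of $C_v$ are at distance at least 2 from $P_{2\lambda}$. In both cases $C_v$ lies in a cube of side $2\lambda$. Its boundary consists of later sites, all within distance 2 of $P_\lambda$, so $c_v=O(\lambda^{d-1})$. There are $O(N/\lambda)$ such sites $v$. Summing $N\lambda^{p(d-1)-1}$ over the powers of two up to $L$ gives $O(\Lambda)$. ∎
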